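\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\overline}

\title{Aggregating Credences into Beliefs at Random:\\ Agenda Conditions for Caution and Sampling Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Kim determined the agendas on which independent aggregation of credences into deductively closed beliefs must be oligarchic or trivial. We ask what a group gains by choosing its beliefs at random. Every outcome must be consistent and deductively closed, unanimous certainty must be preserved, and the chance of believing an issue may depend only on the credences in that issue. For finite agendas we prove the following. (1) Every such rule is cautious, in that the chance of belief never exceeds the highest individual credence, exactly when the agenda is negation-connected and each of its components is \emph{tangled}. Tangledness is a new combinatorial condition, strictly stronger than even-negatability. (2) Consequently, with at least two individuals, all rules with complete outcomes have the chances of random dictatorships exactly when the agenda is path-connected and tangled. (3) On an algebra with $m\geq3$ atoms, the chances of every rule for $n$ individuals are within $3n/m$ of those of a \emph{sampling rule}, which draws worlds from the individuals' credences and believes what is true at all of them. The rate $1/m$ is optimal for fixed $n$, and the worst-case error tends to zero if and only if $m/n\to\infty$.
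\end{abstract}

\section{Introduction}

The members of a panel often have graded opinions, while the panel itself must assert a proposition or refrain from asserting it. Binarizing belief aggregation studies this passage from individual credences to collective binary beliefs. Two natural demands on it conflict. One is that the group believe the consequences of its beliefs. The other is that its attitude to an issue depend only on the credences in that issue. On a non-trivial algebra, and given that unanimous certainty and unanimous zero credence are respected, Wang \cite{W24} showed that only oligarchies meet both: the group believes just what all members of a fixed subgroup are certain of. Wang and Kim \cite{WK23} found the exact agenda conditions for this result and two related ones.

An oligarchy treats a credence of $0.99$ like a credence of $0$. This defect disappears if the group may use a random device. It can draw a few possible worlds from its members' credences and believe whatever is true at all the worlds drawn. Its beliefs are then always consistent and deductively closed. The chance that it believes an issue depends only on the credences in that issue, and this chance approaches one as the credences do. We therefore ask: \emph{how much can a group gain by randomizing, and on which agendas can it do anything other than sample?}

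Randomization has a long history in preference aggregation. Barber\`a and Sonnenschein \cite{BS78} showed that independent lotteries over social orderings give coalitions subadditive power, and McLennan \cite{M80} showed that power becomes additive with six or more alternatives. A lottery over complete and consistent belief sets determines a probability function, so the complete case is also a problem of opinion pooling. There McConway \cite{M81} characterized linear pooling on algebras. Dietrich and List \cite{DL17} found exact agenda conditions for linearity under strengthened unanimity axioms, and a sufficient condition under plain certainty preservation. Our main results concern groups that may suspend judgment, as in \cite{WK23}. Their chances of belief need not be additive, so the pooling theorems do not apply.

We work with finite agendas and with rules whose outcomes are consistent and deductively closed and whose chances satisfy independence and certainty preservation. We show that (1) negation-connectedness together with a new condition, tangledness of every component, is the exact agenda condition for the \emph{caution result}: no issue is believed with a chance above the highest credence in it. We deduce that (2) path-connectedness together with tangledness is the exact condition for the \emph{random dictatorship result} when outcomes are complete and $n\geq2$. Finally, we prove (3) a \emph{sampling result}: on algebras with $m$ atoms, the chances of all rules are asymptotically those of sampling rules exactly when $m$ grows faster than the number $n$ of individuals.

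\section{Randomized Binarizing Belief Aggregation and the Sampling Rules}

Our notation follows \cite{WK23}. The set $W$ of worlds is finite. An \emph{agenda} $\A$ is a non-empty, complement-closed set of subsets of $W$, called \emph{issues}, with $\emptyset,W\notin\A$. A set $\Y\subseteq\A$ is \emph{consistent} if $\bigcap\Y\neq\emptyset$, where the empty intersection is $W$. We write $\ov{\Y}:=\{\ov A\mid A\in\Y\}$. A belief set $Bel\subseteq\A$ is \emph{deductively closed} if it contains every issue that includes $\bigcap Bel$. It is \emph{complete} if it contains $A$ or $\ov A$ for each issue $A$.

The individuals form the set $N=\{1,\dots,n\}$. We allow $n=1$, which is the case of belief binarization. A \emph{probabilistic belief} $P_i$ is the restriction to $\A$ of a probability function on $W$. We fix one such extension for each probabilistic belief and denote it by the same symbol. For a profile $\vec P=(P_i)_{i\in N}$ we put $\vec P(A):=(P_i(A))_{i\in N}$. Vectors are compared componentwise. A profile \emph{puts weight $\vec a$ on a world $u$} if each individual $i$ gives $u$ probability $a_i$.

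A \emph{randomized binarizing aggregator} (RBA) $F$ maps profiles to lotteries over belief sets. We write $F(\vec P)[A]$ for the probability that the resulting belief set contains $A$, and call it the \emph{chance} of $A$. Two RBAs are \emph{equivalent} if they always give the same chances. We use the following requirements.

\begin{itemize}
\item Universal Domain (UD): $F$ is defined on all profiles.
\item Collective Deductive Closure (CDC), Consistency (CCS), Completeness (CCP): every belief set that receives positive probability has the property in question.
\item Certainty Preservation (CP): if $\vec P(A)=\vec1$, then $F(\vec P)[A]=1$.
\item Independence (IND): each issue $A$ has a \emph{chance function} $G_A:[0,1]^n\to[0,1]$ with $F(\vec P)[A]=G_A(\vec P(A))$ for all $\vec P$.
\item Anonymity (AN): permuting the individuals leaves all chances unchanged.
\end{itemize}

For degenerate lotteries these are the axioms of \cite{WK23}. We call an RBA \emph{admissible} if it satisfies UD, CDC, CCS, CP and IND. Then $G_A(\vec1)=1$ and, by CP for $\ov A$ and CCS, $G_A(\vec0)=0$. Note that CCS and CCP imply CDC.

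\begin{definition}[Sampling Rule]
Let $\Omega:=\{0,1,2,\dots,\infty\}^n$, and let $\mu$ be a probability distribution on $\Omega\setminus\{\vec0\}$. The sampling rule with distribution $\mu$ first draws $\vec\alpha$ from $\mu$. It then draws $\alpha_i$ worlds from each $P_i$, all independently, taking the whole support of $P_i$ if $\alpha_i=\infty$. The group believes the issues that are true at all the worlds drawn.
\end{definition}

A sampling rule is admissible on every agenda, and every issue has the chance function
\[
H_\mu(\vec x):=\sum_{\vec\alpha}\mu(\vec\alpha)\prod_{i\in N}x_i^{\alpha_i},
\]
where $0^0=1^\infty=1$ and $x^\infty=0$ for $x<1$. The oligarchies are the sampling rules with a fixed $\vec\alpha\in\{0,\infty\}^n$. At the other extreme are the \emph{random dictatorships}, which select an individual $i$ with a fixed probability $\lambda_i$ and draw one world from $P_i$. Their chances form the linear pool $\sum_i\lambda_iP_i(A)$. A random dictatorship is \emph{uniform} if all $\lambda_i$ equal $1/n$.

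\section{The Agenda Condition for the Caution Result}\label{sec:caution}

An oligarchy believes an issue only if somebody is certain of it. The following property extends this feature to lotteries, and all sampling rules have it.

\begin{definition}[Caution]
An RBA $F$ is cautious if $F(\vec P)[A]\leq\max_{i\in N}P_i(A)$ for all $\vec P$ and $A$.
\end{definition}

If all members have credence $0.7$ in an issue, a cautious group fails to believe it at least three times in ten. We determine the agendas on which this cannot be avoided. We first recall three conditions used in \cite{WK23}.

\begin{definition}[Path-connected, Negation-connected and Even-negatable Agenda]
Write $A\vDash^*B$ if $A$ and $\ov B$ are distinct members of some minimally inconsistent subset of $\A$, and let $\vDash^{**}$ be the transitive closure of $\vDash^*$. The agenda is path-connected if $A\vDash^{**}B$ for all issues $A,B$. It is negation-connected if $A\vDash^{**}\ov A$ for all issues $A$. It is even-negatable if some minimally inconsistent subset becomes consistent when an even number of its members are complemented.
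\end{definition}

This form of $\vDash^*$ is equivalent to the usual definition of conditional entailment. The relation is reflexive, and $A\vDash^*B$ implies $\ov B\vDash^*\ov A$. The next lemma collects known facts \cite{DL21,WK23}. The one after it is the standard contagion argument, applied to chances.

\begin{lemma}\label{lem:comp}
If $\A$ is negation-connected, then $\vDash^{**}$ is an equivalence relation. Its classes, called components, are complement-closed. Every minimally inconsistent set lies in one component, and every component includes a minimally inconsistent set with at least three members.
\end{lemma}

\begin{proof}
If $A\vDash^{**}B$, then $B\vDash^{**}\ov B\vDash^{**}\ov A\vDash^{**}A$. So $\vDash^{**}$ is an equivalence relation, and $A$ and $\ov A$ share a class. Distinct members $A,B$ of a minimally inconsistent set satisfy $A\vDash^*\ov B\vDash^{**}B$. Finally, if all minimally inconsistent subsets of a component had two members, each step of a path in it would be an inclusion. A path from $A$ to $\ov A$ would give $A\subseteq\ov A$, which is impossible.
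\end{proof}

\begin{lemma}\label{lem:contagion}
For an admissible RBA, $A\vDash^{**}B$ implies $G_A\leq G_B$.
\end{lemma}

\begin{proof}
It suffices to treat $A\vDash^*B$. Let $\Y\cup\{A,\ov B\}$ be minimally inconsistent, with $A\neq\ov B$ and $A,\ov B\notin\Y$. Then $\bigcap\Y$ contains worlds $u\in A\cap B$ and $v\in\ov A\cap\ov B$. Put weight $\vec x$ on $u$ and $\vec1-\vec x$ on $v$. By CP, all members of $\Y$ are believed with probability one. By CDC, $B$ is believed whenever $A$ is. Hence $G_A(\vec x)\leq G_B(\vec x)$.
\end{proof}

We now introduce the new condition.

\begin{definition}[Tangled Agenda]
A context is a set $K=\bigcap\Y$ with $\Y\subseteq\A$ consistent, possibly empty. An issue $A$ is open in $K$ if $K$ meets both $A$ and $\ov A$. Two open issues $A,B$ are linked in $K$ if $K\cap A\subseteq B$ or $K\cap B\subseteq A$. A cluster in $K$ is a non-empty set of open issues on which the links form a connected graph. The agenda is tangled if some context $K$ has a cluster $\T$ with $K\cap\bigcap\T=\emptyset$.
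\end{definition}

So an agenda is tangled if, in some context, one can collect an inconsistent set of open issues by following entailments forwards and backwards. A lottery with three tickets gives the simplest example. ``Ticket 1 wins'' and ``ticket 2 wins'' both entail ``ticket 3 loses'', so these three issues form an inconsistent cluster in the context $W$.

The next lemma shows what is possible in the absence of a tangle. Maximal clusters play the part of the implication classes in the theory of transitively orientable graphs \cite{G67}.

\begin{lemma}\label{lem:half}
An agenda is not tangled iff every context $K$ carries a probability function $Q_K$ that gives probability $1/2$ to every issue open in $K$.
\end{lemma}

\begin{proof}
Suppose that $Q_K$ exists. Linked issues are nested within $K$ and equally probable, so they differ by a null set. Hence the intersection of a cluster has probability $1/2$ and meets $K$.

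Conversely, suppose that the agenda is not tangled. We use induction on $|K|$. If no issue is open in $K$, any $Q_K$ will do. Otherwise let $\C$ be a maximal cluster in $K$. Complementation preserves links, so $\ov\C$ is a maximal cluster as well. Thus
\[
K^+:=K\cap\bigcap\C\qquad\text{and}\qquad K^-:=K\cap\bigcap\ov\C
\]
are non-empty, and they are contexts smaller than $K$.

Let $B\notin\C\cup\ov\C$ be open in $K$. By maximality, $B$ is linked to no member of $\C\cup\ov\C$. So $K\cap B$ is included in neither $A$ nor $\ov A$, for any $A\in\C$. All members of $\C$ therefore remain open in the context $K\cap B$, and their links persist. Hence $\C$ is a cluster in $K\cap B$, which gives $K^+\cap B\neq\emptyset$. The same argument applies to $\ov B$ and to $\ov\C$. It follows that $B$ is open in both $K^+$ and $K^-$.

Put $Q_K:=\frac12(Q_{K^+}+Q_{K^-})$. An issue in $\C\cup\ov\C$ has probability one under one of $Q_{K^+},Q_{K^-}$ and zero under the other. Every other open issue has probability $1/2$ under both.
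\end{proof}

On an untangled agenda we can now define the \emph{coin rule}. Let $K(\vec P)$ be the intersection of all issues $A$ with $\vec P(A)=\vec1$. Every individual gives it probability one. Hence it is a context, and $A$ is open in it exactly when $\vec P(A)\notin\{\vec0,\vec1\}$. The rule draws a world from $Q_{K(\vec P)}$ and believes the issues true there. It is admissible and satisfies AN and CCP. Every issue that is not unanimously settled has chance $1/2$, however improbable the individuals find it.

The following lemma shows what a tangle excludes. Part (1) is a randomized form of (Fact 2) in \cite{WK23}. Part (2) is the main step.

\begin{lemma}\label{lem:ineq}
Consider an admissible RBA on $\A$ and an agenda $\B\subseteq\A$ whose issues share one chance function $G$. Let $\vec a,\vec b\in[0,1]^n$.

(1) If $\B$ includes a minimally inconsistent set with at least three members and $\vec a+\vec b\geq\vec1$, then $G(\vec a)+G(\vec b)-1\leq G(\vec a+\vec b-\vec1)$.

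(2) If $\B$ is tangled and $\vec a+\vec b\leq\vec1$, then $G(\vec a)+G(\vec b)\leq G(\vec a+\vec b)$.
\end{lemma}

\begin{proof}
(1) Let $A_1,A_2,A_3$ be distinct members of such a set. Choose a world $u_j$ at which $A_j$ is its only false member. Put weights $\vec1-\vec a$, $\vec1-\vec b$ and $\vec a+\vec b-\vec1$ on $u_1$, $u_2$ and $u_3$. The remaining members are believed with probability one. Both $A_1$ and $A_2$ are believed with probability at least $G(\vec a)+G(\vec b)-1$. In that event $\ov{A_3}$ is believed, and its credence vector is $\vec a+\vec b-\vec1$.

(2) Fix a context $K$ of $\B$ that witnesses tangledness. Let $\T\subseteq\B$ be a cluster in $K$ of least size with $K\cap\bigcap\T=\emptyset$. One open issue, or two linked ones, can be true in $K$, so $|\T|\geq3$. Take two leaves $X,Y$ of a spanning tree of $\T$, and put $\R:=\T\setminus\{X,Y\}$. The sets $\R\cup\{X\}$, $\R\cup\{Y\}$ and $\ov\R$ are clusters smaller than $\T$. So there are worlds
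\[
u\in K\cap X\cap\bigcap\R,\qquad v\in K\cap Y\cap\bigcap\R,\qquad w\in K\cap\bigcap\ov\R .
\]
By the choice of $\T$, we have $u\notin Y$ and $v\notin X$. Let $X',Y'\in\R$ be the neighbours of $X,Y$ in the tree. Since $v\in X'\setminus X$, the link between $X$ and $X'$ must be $K\cap X\subseteq X'$. Likewise $K\cap Y\subseteq Y'$. In particular, $w\notin X\cup Y$.

Put weights $\vec a$, $\vec b$ and $\vec1-\vec a-\vec b$ on $u$, $v$ and $w$. Let $E_A$ be the event that $A$ is believed. The issues defining $K$ are believed with probability one. Hence, by CDC, $K\cap A\subseteq B$ implies $E_A\subseteq E_B$, outcomes of probability zero being ignored. For every $A\in\R$, the event $E_A$ has probability $G(\vec a+\vec b)$. Nested events of equal probability coincide, and $\R$ is connected. So the events $E_A$ with $A\in\R$ are one and the same event $E$.

Both $E_X$ and $E_Y$ are included in $E$. They are disjoint, because on $E_X\cap E_Y$ the group would believe all of $\T$ and the issues defining $K$, against CCS. Their probabilities are $G(\vec a)$ and $G(\vec b)$, which proves the inequality.
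\end{proof}

For agendas that lack paths we borrow a two-voter construction from judgment aggregation \cite{DH10,NP10}.

\begin{lemma}\label{lem:two}
Fix an issue $A_0$ and let $\U:=\{A\mid A_0\vDash^{**}A\}$. For worlds $u,v$, let $Bel_{u,v}$ consist of the issues $A$ such that $u,v\in A$, or $u\in A$ and $A\in\U$, or $v\in A$ and $\ov A\notin\U$. Then $Bel_{u,v}$ is complete and consistent.
\end{lemma}

\begin{proof}
If $u$ and $v$ agree on an issue, their verdict is adopted. If $u\in A$ and $v\in\ov A$, then $A$ is adopted when $A\in\U$, and $\ov A$ otherwise. This gives completeness. A minimally inconsistent subset of $Bel_{u,v}$ would contain an issue $A$ false at $v$ and an issue $B$ false at $u$. Then $u\in A$, $A\in\U$ and $\ov B\notin\U$. But $A\neq B$, so $A\vDash^*\ov B$, a contradiction.
\end{proof}

\begin{theorem}[Agenda Condition for the Caution Result]\label{thm:caution}
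For every $n\geq1$, the following are equivalent.

(a) $\A$ is negation-connected and each of its components is tangled.

(b) Every admissible RBA on $\A$ is cautious.

(c) Every admissible RBA on $\A$ that satisfies AN and CCP is cautious.
\end{theorem}

\begin{proof}
Assume (a), and fix an admissible RBA and a component. By Lemma \ref{lem:contagion}, the issues of the component share a chance function $G$. By Lemma \ref{lem:comp} and (a), both parts of Lemma \ref{lem:ineq} apply. Put $f(p):=G(p,\dots,p)-p$. Since $f(0)=f(1)=0$, we may regard $f$ as a function on the circle $\mathbb{R}/\mathbb{Z}$. The two parts of Lemma \ref{lem:ineq} together say that
\[
f(p)+f(q)\leq f(p+q)\qquad\text{for all }p,q\in\mathbb{R}/\mathbb{Z}.
\]
Hence $kf(p)\leq f(kp)\leq1$ for every positive integer $k$, and so $f\leq0$. Part (2) also shows that $G$ is non-decreasing. With $p=\max_ix_i$ we obtain $G(\vec x)\leq G(p,\dots,p)\leq p$. This proves (b), which clearly implies (c).

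Now suppose that (a) fails, and let $P:=\frac1n\sum_iP_i$. If $\A$ is not negation-connected, choose $A_0$ with no path to $\ov{A_0}$. Draw $u$ and $v$ independently from $P$ and adopt the set $Bel_{u,v}$ of Lemma \ref{lem:two}. An issue $A$ with $P(A)=p$ has chance
\[
p^2+p(1-p)\bigl(\mathbf{1}[A\in\U]+\mathbf{1}[\ov A\notin\U]\bigr).
\]
So the rule is admissible and satisfies AN and CCP. If all credences in $A_0$ equal $1/4$, its chance is $7/16$.

In the remaining case, $\A$ is negation-connected and has an untangled component. Decide that component by its coin rule, and decide all other issues by one world drawn from $P$. The outcome is complete. It is consistent because every minimally inconsistent set lies in one component. So this rule too is admissible and satisfies AN and CCP. If all credences in an issue of the untangled component equal $1/4$, its chance is $1/2$. In both cases (c) fails.
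\end{proof}

On a path-connected agenda the theorem gives a sharp alternative. If the agenda is tangled, an issue in which nobody has credence above one in a million is believed with chance at most one in a million. If it is not, the coin rule believes such an issue half of the time, provided that somebody gives it positive credence.

Every tangled agenda is even-negatable. In the proof of Lemma \ref{lem:ineq}(2), the issues defining $K$ are inconsistent with $X$ and $\ov{X'}$. A minimally inconsistent subset of these issues contains both $X$ and $\ov{X'}$, and complementing those two yields a set that is true at $v$.

The converse fails. In the \emph{preference agenda}, the worlds are the linear orders of $k\geq3$ alternatives and the issues are the comparisons $a<b$. This agenda is path-connected and even-negatable \cite{DH10}. A context consists of the linear extensions of a partial order, and its open issues concern the incomparable pairs. For $k\leq5$, every partial order is the intersection of two linear orders \cite{H51}. Choosing between them by a fair coin gives $Q_K$, so the agenda is not tangled. For $k\geq6$, take the context given by $a_i<b_j$ for all distinct $i,j\in\{1,2,3\}$. The three issues $b_i<a_i$ are open and pairwise exclusive there, so the agenda is tangled, as in the example of the three tickets. Thus, with three, four or five alternatives, the oligarchy result of \cite{WK23} holds but the caution result fails.

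\section{The Agenda Condition for the Random Dictatorship Result}

Adding CCP leaves no deterministic rule on a blocked agenda, that is, one with paths from some issue to its complement and back \cite{WK23}. Random dictatorships, by contrast, exist on every agenda. The lemmas above determine when nothing else exists.

\begin{corollary}[Agenda Condition for the Random Dictatorship Result]\label{cor:rd}
(1) Let $n\geq2$. The agenda is path-connected and tangled iff every admissible RBA on it that satisfies CCP is equivalent to a random dictatorship.

(2) Let $n\geq1$. The agenda is negation-connected with all components tangled iff every admissible RBA on it that satisfies CCP and AN is equivalent to the uniform random dictatorship.
\end{corollary}

\begin{proof}
Let $G$ be the chance function of a tangled component of a negation-connected agenda. CCS and CCP give $G(\vec1-\vec x)=1-G(\vec x)$. For $\vec a+\vec b\leq\vec1$, Lemma \ref{lem:ineq}(1) applied to $\vec1-\vec a$ and $\vec1-\vec b$ therefore yields $G(\vec a+\vec b)\leq G(\vec a)+G(\vec b)$. Lemma \ref{lem:ineq}(2) is the reverse inequality. Being additive and non-decreasing, with $G(\vec1)=1$, the function $G$ is a weighted average. Under AN its weights are equal. Since a path-connected agenda has just one component, both conditions are sufficient.

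The condition in (2) is necessary by Theorem \ref{thm:caution}. For (1), the coin rule is a counterexample on an untangled agenda. If there is no path from $A_0$ to some $B_0$, draw $u$ from $P_1$ and $v$ from $P_2$ independently and adopt $Bel_{u,v}$. This rule is admissible and satisfies CCP. At $(1,0,\dots,0)$ we have $G_{A_0}=1$ and $G_{B_0}=0$, so the rule is equivalent to no random dictatorship.
\end{proof}

In the language of opinion pooling, part (1) identifies the finite agendas on which all independent, certainty-preserving pooling functions are linear. The sufficient condition of Dietrich and List \cite{DL17} is that the agenda be path-connected and include a partition of $W$ into at least three issues. Such a partition gives a tangle, but a tangle need not come from one. Take five worlds on a circle, with the arcs of two or three worlds as issues. No three issues are pairwise disjoint. Nested arcs are related by $\vDash^*$ in both directions, so the agenda is path-connected. It is tangled because of the cluster
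\[
\{1,2\}\subseteq\{1,2,3\}\supseteq\{2,3\}\subseteq\{2,3,4\}\supseteq\{3,4\}.
\]
The additivity argument also works when all individuals are certain of a world, since for vectors in $\{0,1\}^n$ it uses only such profiles. Together with the example ending Section \ref{sec:caution}, it thus accounts for the six alternatives in McLennan's theorem \cite{M80}.

\section{The Agenda Size for the Sampling Result}

We now drop completeness again and ask whether the admissible rules are essentially the sampling rules. For $m\geq3$, let $\A_m$ consist of all non-empty proper subsets of a set of $m$ worlds. This agenda is path-connected \cite[Lemma 1]{WK23}. So, by Lemma \ref{lem:contagion}, an admissible RBA on it has a single chance function $G$.

\begin{definition}[Sampling Error]
Put
\[
\varepsilon(n,m):=\sup_G\ \inf_\mu\ \sup_{\vec x\in[0,1]^n}|G(\vec x)-H_\mu(\vec x)|,
\]
where $G$ ranges over the chance functions of admissible RBAs on $\A_m$, and $\mu$ over the distributions of sampling rules.
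\end{definition}

Write $\Delta_{\vec h}G(\vec z):=G(\vec z+\vec h)-G(\vec z)$ and $t_+:=\max(t,0)$. We call $G$ \emph{$k$-monotone} if $\Delta_{\vec h_1}\cdots\Delta_{\vec h_s}G(\vec z)\geq0$ whenever $0\leq s\leq k$ and $\vec z,\vec h_1,\dots,\vec h_s$ are non-negative vectors with sum at most $\vec1$. This holds if all partial derivatives of orders $0$ to $k$ are continuous and non-negative.

The next lemma is the familiar correspondence between random sets and belief functions \cite{S76}, expressed in terms of $G$.

\begin{lemma}\label{lem:mono}
(1) The chance function of an admissible RBA on $\A_m$ is $(m-2)$-monotone.

(2) Every $m$-monotone $G$ with $G(\vec0)=0$ and $G(\vec1)=1$ is the chance function of an admissible RBA on $\A_m$.
\end{lemma}

\begin{proof}
(1) By CDC, $A$ is believed iff it includes the random set $C:=\bigcap Bel$. For $s\leq m-2$, put weights $\vec z,\vec h_1,\dots,\vec h_s$ on distinct worlds $u_0,u_1,\dots,u_s$, and the remaining weight on one further world. By inclusion and exclusion,
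\[
\Delta_{\vec h_1}\cdots\Delta_{\vec h_s}G(\vec z)=\Pr\bigl(\{u_1,\dots,u_s\}\subseteq C\subseteq\{u_0,\dots,u_s\}\bigr)\geq0 .
\]

(2) Give each $C\subseteq W$ the mass $\bigl(\prod_{u\in C}\Delta_{\vec P(\{u\})}\bigr)G(\vec0)\geq0$. The masses of the subsets of any $A\subseteq W$ sum to $G(\vec P(A))$. So the total mass is one, and the empty set has mass zero. Draw $C$ according to these masses and believe the issues that include it.
\end{proof}

We next approximate multiply monotone functions. In one variable, the underlying representations are those of Bernstein \cite{B29} and Williamson \cite{W56}. The comparison of sampling with and without replacement is the device used in finite de Finetti theorems \cite{DF80}. We give $\{0,1,\dots,\infty\}$ its usual compact topology. For every $\vec x\in[0,1]^n$, the map $\vec\alpha\mapsto\prod_ix_i^{\alpha_i}$ is then continuous on $\Omega$. Hence every sequence of distributions on $\Omega$ has a subsequence along which the functions $H$ converge pointwise to some $H_\mu$.

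\begin{lemma}\label{lem:approx}
Let $r\geq1$ be an integer, and let $G$ be $n(r+1)$-monotone with $G(\vec0)=0$ and $G(\vec1)=1$. Then some sampling rule satisfies $|G-H_\mu|\leq\rho:=4e^{-2}/r$ on $[0,1]^n$.
\end{lemma}

\begin{proof}
\emph{Step 1: an expansion on a grid.} For $L>r$, the discrete Taylor formula for a function $g$ on $\{0,\dots,L\}$ reads
\[
g(j)=\sum_{s=0}^r\Delta^sg(0)\binom js+\sum_{t=1}^{L-r}\Delta^{r+1}g(t-1)\binom{(j-t)_+}{r}.
\]
Apply it to $G(j_1/L,\dots,j_n/L)$ in each coordinate. The coefficients are differences of $G$ of total order at most $n(r+1)$, so they are non-negative. Since $G(\vec1)=1$, on this grid $G$ is a convex combination of products $\prod_ib_i(j_i)$ whose factors have the form
\[
b(j)=\binom{(j-t)_+}{s}\Big/\binom{L-t}{s}.
\]
Here either $t=0$ and $0\leq s\leq r$, or $1\leq t\leq L-r$ and $s=r$.

\emph{Step 2: replacing the factors.} Put $x=j/L$. The number $b(j)$ is the probability that $s$ draws without replacement from $L-t$ objects all fall among $(j-t)_+$ given ones. With replacement, the probability is
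\[
(1-a)_+^s,\qquad\text{where }a:=\frac{(1-x)L}{L-t}.
\]
The two agree if $j=L$ or $j\leq t$. Otherwise $L-t>L(1-x)$, and they differ by at most the probability of a repeated draw, which is at most $r^2/(L(1-x))$. So, at a fixed grid point $\vec x$, passing to draws with replacement changes the convex combination by an amount that tends to zero as $L\to\infty$.

A factor with $t=0$ has now become $x^s$, and we keep it. A factor with $t\geq1$ has become $(1-a)_+^r$, and we replace it by $e^{-ra}$. The latter equals $\E\,x^\alpha$ for a Poisson variable $\alpha$ with mean $rL/(L-t)$. We have $e^{-a}(1-a^2)_+\leq(1-a)_+\leq e^{-a}$ for $a\geq0$. With $U:=r\sum_ia_i$, sums and products being taken over the replaced factors, it follows that
\[
0\leq e^{-U}-\prod_i(1-a_i)_+^r\leq e^{-U}r\sum_ia_i^2\leq\frac{e^{-U}U^2}{r}\leq\rho .
\]
The resulting convex combination is $H_{\mu_L}$ for a distribution $\mu_L$ on $\Omega$.

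\emph{Step 3: the limit.} Let $L$ run through the factorials, and pass to a subsequence with pointwise limit $H_\mu$. By Step 2,
\begin{equation}\label{eq:sandwich}
H_\mu(\vec x)-\rho\leq G(\vec x)\leq H_\mu(\vec x)
\end{equation}
for all rational $\vec x$. Approximate an arbitrary $\vec x$ from below and from above by rational vectors that equal one in exactly the same coordinates as $\vec x$. Along both sequences $H_\mu$ tends to $H_\mu(\vec x)$, by dominated convergence. Since $G$ is non-decreasing, \eqref{eq:sandwich} holds everywhere.

In particular, $\mu(\vec0)=H_\mu(\vec0)\leq\rho$. Move this mass to $(\infty,\dots,\infty)$. The result is a sampling rule, and $H_\mu$ decreases by an amount between $0$ and $\rho$. By \eqref{eq:sandwich}, the error is still at most $\rho$.
\end{proof}

For the lower bound in large groups we use a theorem of Grigoriev \cite{G01} and Schoenebeck \cite{S08} on random parity equations. We need only the following consequence.

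\begin{lemma}[Grigoriev; Schoenebeck]\label{lem:xor}
There is $\gamma>0$ such that, for all large $n$, some non-empty system of equations $\xi_a+\xi_b+\xi_c\equiv\beta\pmod2$, with $a,b,c\in N$ distinct, has the following properties.

(1) Every $\xi\in\{0,1\}^N$ violates at least a third of the equations.

(2) There are distributions $\nu_S$ on $\{0,1\}^S$, for $S\subseteq N$ with $|S|\leq\gamma n$, that agree on common marginals. Under $\nu_S$, every equation with variables in $S$ holds with probability one.
\end{lemma}

\begin{theorem}[Agenda Size for the Sampling Result]\label{thm:sampling}
For all $n\geq1$ and $m\geq3$,
\[
\frac1{66\,m}\leq\varepsilon(n,m)\leq\frac{3n}{m}.
\]
Along any sequence of such pairs $(n,m)$, we have $\varepsilon(n,m)\to0$ iff $m/n\to\infty$.
\end{theorem}

\begin{proof}
\emph{The upper bound.} We may assume $m>3n$. Then $r:=\lfloor(m-2)/n\rfloor-1$ satisfies $r\geq1$ and $m\leq n(r+2)+1\leq4nr$. Lemmas \ref{lem:mono}(1) and \ref{lem:approx} give $\varepsilon(n,m)\leq16e^{-2}n/m\leq3n/m$.

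\emph{The lower bound.} Let $g(p):=(2p-1)_+^m$ and $G(\vec x):=g(\frac1n\sum_ix_i)$. The derivatives of $g$ up to order $m-1$ are continuous, non-negative and non-decreasing. So $G$ is $m$-monotone, and Lemma \ref{lem:mono}(2) applies. Let $p:=1-1/(4m)$. Then $(2p-1)^2-(2p^2-1)=1/(8m^2)$ and $2p^2-1\geq1-1/m$. Hence
\[
g(p)^2-g(p^2)\geq m\Bigl(1-\frac1m\Bigr)^{m-1}\frac1{8m^2}\geq\frac1{8em}.
\]
By Jensen's inequality, every sampling rule has $H_\mu(p\vec1)^2\leq H_\mu(p^2\vec1)$. So $|G-H_\mu|\leq\epsilon$ implies $g(p)^2-g(p^2)\leq3\epsilon$, and therefore $\epsilon\geq1/(24em)\geq1/(66m)$.

\emph{The necessity of $m/n\to\infty$.} By the lower bound, the error cannot tend to zero along a subsequence with $m$ bounded. It remains to show that it stays away from zero when $m\to\infty$ and $m\leq\kappa n$ for a constant $\kappa$. We first turn the local distributions of Lemma \ref{lem:xor} into an admissible rule, and then show that no sampling rule is close to it.

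Put $D:=\lfloor\gamma n\rfloor$, $\eta:=\gamma/(10\kappa)$ and $\tau:=2^{-D}e^{5\eta m}$. Then $\tau\leq2(\sqrt e/2)^{\gamma n}\to0$. For $|S|\leq D$, let $\pi_S$ be the $\nu_S$-probability that $\xi_i=1$ for all $i\in S$. For $|S|>D$, let $\pi_S:=0$. Writing $y_i:=1-x_i$ and $\theta_i:=1-e^{-\eta my_i}$, define
\[
\Psi(\vec x):=\sum_{S\subseteq N}\pi_S\prod_{i\in S}(-\theta_i),\qquad
\Phi(\vec x):=\Bigl(1-\sum_iy_i\Bigr)_+^{2m},\qquad
G:=\frac{\Phi\cdot(\Psi+\tau)}{1+\tau}.
\]
Then $G(\vec0)=0$, $G(\vec1)=1$, and $G$ is $m$ times continuously differentiable. We claim that $\partial^kG\geq0$ for every multi-index $k$ with $|k|\leq m$, where derivatives are taken in $\vec x$. These derivatives vanish if $\sum_iy_i\geq1$, so assume $\sum_iy_i<1$.

Let $I\subseteq N$ be a random set that contains each $i$ independently with probability $\theta_i$. For a multi-index $j$ with support $J$,
\[
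\partial^j\Psi=(\eta m)^{|j|}\prod_{i\in J}(1-\theta_i)\cdot\E\sum_{T\subseteq I\setminus J}(-1)^{|T|}\pi_{J\cup T}.
\]
If $|I|+|j|\leq D$, the inner sum is the $\nu_{I\cup J}$-probability that $\xi$ equals one on $J$ and zero on $I\setminus J$. Otherwise it is at least $-2^{|I|}$. In both cases it is at least $-2^{|j|-D}4^{|I|}$. Since $\E\,4^{|I|}=\prod_i(1+3\theta_i)\leq e^{3\eta m}$, we obtain
\[
\partial^j\Psi\geq-(2\eta m)^{|j|}\,2^{-D}e^{3\eta m}.
\]
Next, $\partial^k\Phi=\frac{(2m)!}{(2m-|k|)!}(1-\sum_iy_i)^{2m-|k|}$. Thus $0\leq\partial^{k-j}\Phi\leq m^{-|j|}\partial^k\Phi$ whenever $j\leq k$ and $|k|\leq m$. The Leibniz rule now gives
\begin{align*}
\partial^k(\Phi\Psi)&\geq-2^{-D}e^{3\eta m}\,\partial^k\Phi\sum_{j\leq k}\binom kj(2\eta)^{|j|}\\
&=-2^{-D}e^{3\eta m}(1+2\eta)^{|k|}\,\partial^k\Phi\ \geq\ -\tau\,\partial^k\Phi .
\end{align*}
This proves the claim. By Lemma \ref{lem:mono}(2), $G$ is the chance function of an admissible RBA on $\A_m$.

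Suppose that $|G-H_\mu|\leq\epsilon$. For a multi-index $j$ with $|j|\leq6$ and support $J$, evaluate both functions at $x_i=(1-1/m)^{j_i}$. There $y_i=0$ outside $J$, and $my_i=j_i+O(1/m)$ on $J$. So $\Phi=e^{-2|j|}+o(1)$ and $\Psi=\E_{\nu_J}\prod_{i\in J}e^{-\eta my_i\xi_i}$. Uniformly in $j$, we therefore have
\[
G(\vec x)=\E_{\nu_J}\prod_{i\in J}Z_i^{j_i}+o(1),\qquad H_\mu(\vec x)=\E_\mu\prod_{i\in J}V_i^{j_i},
\]
where $Z_i:=e^{-2-\eta\xi_i}$ and $V_i:=(1-1/m)^{\alpha_i}$. Thus the moments of $Z$ and $V$ of degree at most six agree to within $\epsilon+o(1)$.

Let $\ell$ be the affine function with $\ell(e^{-2})=1$ and $\ell(e^{-2-\eta})=-1$. To each equation of the system associate the polynomial
\[
q(z):=\bigl(\ell(z_a)\ell(z_b)\ell(z_c)-(-1)^\beta\bigr)^2 .
\]
It has degree six, and the absolute values of its coefficients sum to at most a constant $\Lambda$ that depends only on $\eta$. By Lemma \ref{lem:xor}(2), $q(Z)$ has expectation zero under $\nu_{\{a,b,c\}}$. Hence $\E_\mu\,q(V)\leq\Lambda(\epsilon+o(1))$.

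On the other hand, given any value of $V$, set $\xi_i=1$ iff $\ell(V_i)<0$. Every equation violated by this assignment has $q(V)\geq1$. By Lemma \ref{lem:xor}(1), the average of $q(V)$ over the equations is thus always at least $1/3$. It follows that $\varepsilon(n,m)\geq1/(3\Lambda)-o(1)$.
\end{proof}

\begin{corollary}\label{cor:universal}
A function $G:[0,1]^n\to[0,1]$ is, on every finite agenda, the common chance function of all issues under some admissible RBA iff $G=H_\mu$ for some sampling rule.
\end{corollary}

\begin{proof}
Sampling rules are admissible on every agenda. Conversely, letting $m\to\infty$ in Theorem \ref{thm:sampling} shows that $G$ is a limit of functions of the form $H_\mu$. By the compactness noted before Lemma \ref{lem:approx}, $G=H_\mu$ for some distribution $\mu$ on $\Omega$. Finally, $\mu(\vec0)=G(\vec0)=0$.
\end{proof}

So a group whose chances of belief are to depend neither on the issue nor on the agenda can choose only how many worlds to sample from whom.

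The need for $m/n\to\infty$ is caused by uncertain credences. Suppose that $m\geq n$, and consider a profile in which the individuals are certain of distinct worlds $u_1,\dots,u_n$. The set $\bigcap Bel$ is then a random non-empty subset of these worlds, which we can identify with a random coalition $M$. For each $S\subseteq N$, the value of $G$ at the indicator vector of $S$ is $\Pr(M\subseteq S)$. So on $\{0,1\}^n$, the domain of judgment aggregation, $G$ agrees exactly with a lottery over oligarchies. With arbitrary credences, no fixed number of worlds per individual makes the error vanish.

\section{Discussion}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Deterministic rules \cite{WK23} & Agenda condition\\
\hline
Oligarchy ($n\geq3$) & path-connected, even-negatable\\
Triviality under AN & negation-connected\\
Impossibility under CCS and CCP & blocked\\
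\hline\hline
Admissible randomized rules, up to equivalence & Agenda condition\\
\hline
Caution & negation-connected, all components tangled\\
Random dictatorship under CCP ($n\geq2$) & path-connected, tangled\\
Uniform random dictatorship under CCP and AN & negation-connected, all components tangled\\
Asymptotic sampling on the agendas $\A_m$ & $m/n\to\infty$\\
\hline
\end{tabular}
\caption{Agenda conditions with and without randomization}\label{tab}
\end{table}

Table \ref{tab} compares our results with the deterministic ones. Wang and Kim observed that their three conditions had all appeared before, in judgment aggregation or in belief binarization. Randomization calls for a further condition. Paths still force different issues to be treated alike, but it is tangledness that then decides whether an improbable issue can be believed with a substantial chance.

Three questions remain open. First, when $n$ grows with $m$, we have not determined the exact order of $\varepsilon(n,m)$ between $1/m$ and $n/m$. Second, Theorem \ref{thm:sampling} concerns algebras. A graded version of tangledness might identify all the families of agendas that force sampling. Third, the chances of a sampling rule are bounded by a fixed weighted average of the credences. We do not know whether the maximum in Theorem \ref{thm:caution} can be replaced by such an average on every path-connected, tangled agenda.

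\end{document}
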